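# Objective-Independent Semidefinite Relaxations of Nonconvex Quadratic Programs Have Worst-Case Size $(1/\varepsilon)^{\Theta(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor in the exponent, the worst-case size of an SDP (semidefinite programming) relaxation that serves every linear objective function over a compact, quadratically constrained region with relative error $\varepsilon$. For every large $n$ there is a system of at most $2n$ quadratic inequalities in $n$ variables for which every such relaxation has size at least $(1/\varepsilon)^{\kappa n}$ for all $\varepsilon\le\varepsilon_0$. Here $\kappa,\varepsilon_0>0$ are absolute constants, and auxiliary variables are unrestricted. A linear program built on a net attains size $(1/\varepsilon)^{O(n)}$. We also find the order of the exponent, as $\varepsilon\to0$, in two families. For local quartic costs on a connected network of maximum degree three, it grows linearly with the treewidth. For quadratic minimization over $N$ copies of a compact convex semialgebraic set, it is zero if the set is a polytope, and of order $N$ for large $N$ otherwise.

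**Key words:** Semidefinite program, nonconvex quadratic program, convex hull, extension complexity, sum of squares, treewidth.

## 1. Introduction

Let $\mathcal S^r$ be the space of real symmetric $r\times r$ matrices and $\mathcal S^r_+$ its positive semidefinite cone. We write $A\bullet B=\operatorname{Tr}A^TB$ and $\|A\|=(A\bullet A)^{1/2}$, and $\operatorname{co}F$ for the convex hull of $F$. Our subject is the QP (quadratic program)

$$\text{Minimize } c^Ty\ \text{ subject to }\ y\in F\equiv\{y\in R^n: q_k(y)\le0\ (k=1,\dots,m)\}. \tag{1}$$

The $q_k$ are arbitrary polynomials of degree at most two, and $F$ is assumed nonempty and compact.

Because the objective is linear, relaxing (1) amounts to approximating $\operatorname{co}F$. Fujie and Kojima [8] asked how well the SDP relaxation does this. They proved that, under a Slater condition, its closure is cut out by those nonnegative combinations of the $q_k$ that are convex. They also showed that redundant inequalities can tighten it. Successive convex relaxation [15] and the moment hierarchy [17] add such inequalities systematically and converge to $\operatorname{co}F$. We ask what a given accuracy costs under the best possible scheme.

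Say that a set $R$ has *size* $s\ge1$ if

$$R=\{\pi(w): L(w)\in\mathcal S^s_+\} \tag{2}$$

for affine maps $\pi$ and $L$ on a Euclidean space of any dimension. Several matrix inequalities count as one block-diagonal inequality, and linear equations are free. The relaxation of [8] has size $n+m+1$.

Call $R$ an *$\varepsilon$-relaxation* of a nonempty compact set $F$ if $F\subseteq R$ and

$$\min_{y\in F}c^Ty-\inf_{y\in R}c^Ty\le\varepsilon\Big(\max_{y\in F}c^Ty-\min_{y\in F}c^Ty\Big)\quad\text{for every }c. \tag{3}$$

As in [8], the set $R$ does not depend on $c$. With $K=\operatorname{co}F$, condition (3) says that $R\subseteq K+\varepsilon(K-K)$. Let $s(F,\varepsilon)$ be the least size of an $\varepsilon$-relaxation, and define the *accuracy exponents*

$$\underline e(F)=\liminf_{\varepsilon\to0}\frac{\log s(F,\varepsilon)}{\log(1/\varepsilon)},\qquad \overline e(F)=\limsup_{\varepsilon\to0}\frac{\log s(F,\varepsilon)}{\log(1/\varepsilon)}.$$

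**LEMMA 1.1.** *Let $F\subset R^n$ be nonempty and compact, $K=\operatorname{co}F$, and $0<\varepsilon\le1$.*

*(i) If $F'$ is an affine image of $F$, then $s(F',\varepsilon)\le s(F,\varepsilon)$.*

*(ii) The convex hull of finitely many nonempty bounded sets of sizes $s_i$ has size $\sum_i(s_i+1)$.*

*(iii) If a compact set $P$ of size $s$ satisfies $P\subseteq K\subseteq P+\eta(K-K)$ with $\eta=\varepsilon/(1+2\varepsilon)$, then $s(F,\varepsilon)\le3s$.*

*(iv) $s(F,\varepsilon)\le3(7/\varepsilon)^n$, and linear inequalities suffice for this bound.*

*Proof.* For (i), take the image of a relaxation. For (ii), homogenize each description with a nonnegative weight and require the weights to sum to one. By boundedness, a description with weight zero contributes only the zero vector.

In (iii), comparison of widths gives $(1-2\eta)(K-K)\subseteq P-P$. Hence $P+\varepsilon(P-P)$ is an $\varepsilon$-relaxation.

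For (iv), take a maximal $\eta$-separated subset of $K$ in the norm with unit ball $K-K$. By comparing volumes, it has at most $(1+2/\eta)^n\le(7/\varepsilon)^n$ points. Apply (iii) to its convex hull. □

For fixed $F$, part (iii) turns an inner approximation at Hausdorff distance $\eta$ from $K$ into an $O(\eta)$-relaxation.

The bound (iv) ignores the structure of $F$, and structure can help enormously. A disc, for example, has linear programming relaxations of size $O(\log(1/\varepsilon))$ [3]. The closest earlier lower bounds are of three kinds.

- Scheiderer [22] found convex semialgebraic sets with no exact description (2), and Bodirsky, Kummer and Thom [5] added the $5\times5$ copositive cone. These theorems give no rate of approximation.
- Lee, Raghavendra and Steurer [19] converted sum-of-squares degree bounds into size bounds for 0-1 problems. Exponential bounds have since appeared [16, 20, 26]. For a finite set, however, $s(F,\varepsilon)$ stays bounded as $\varepsilon\to0$. Gharibian, Hecht and Rudolph [9] applied the bound of [19] to approximations of the set of separable states.
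- Bounds that grow with $1/\varepsilon$ are known for particular hierarchies; see [2].

We shall use one ingredient from the 0-1 theory. For $J\subseteq\{1,\dots,\ell\}$ put $z^J=\prod_{j\in J}z_j$. A *parity system* $\mathcal T$ is a list of equations

$$z^{T_i}=\sigma_i\quad(i=1,\dots,p)$$

in $z\in\{-1,1\}^\ell$, where $\sigma_i=\pm1$, $1\le|T_i|\le3$, and the sets $T_i$ cover $\{1,\dots,\ell\}$. Let $0<\gamma\le1$ and let $d$ be a positive integer.

**CONDITION 1.2.**

(i) Every $z\in\{-1,1\}^\ell$ violates at least $\gamma p$ equations.

(ii) There is a linear functional $\Lambda$ on the real functions on $\{-1,1\}^\ell$ such that $\Lambda(1)=1$, $\Lambda(z^{T_i})=\sigma_i$ for all $i$, $|\Lambda(z^J)|\le1$ for all $J$, and $\Lambda(h^2)\ge0$ for all polynomials $h$ of degree at most $d$.

**LEMMA 1.3** (Grigoriev [11], Schoenebeck [23]). *There are an integer $\Delta$ and a constant $\beta>0$ with the following property. For every large multiple $p$ of $\Delta$, some parity system with $p$ equations satisfies Condition 1.2 with $\gamma=1/4$ and $d\ge\beta p$.*

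These are random systems with the unused unknowns deleted. The bound $|\Lambda(z^J)|\le1$ follows from positivity when $|J|\le2d$, and one sets $\Lambda(z^J)=0$ for larger $J$.

Our aim is to turn the degree $d$ into an exponent of $1/\varepsilon$ for one fixed continuous QP. This will show that Lemma 1.1(iv) has the right order.

## 2. Main Theorems

We attach a QP to each parity system $\mathcal T$. Give each index $j$ two real variables $x_j=(u_j,v_j)\in D\equiv[-1,1]^2$. Call a monomial *local* if it has degree between one and four and its variables all belong to the indices of a single $T_i$.

Introduce a variable $y_\alpha$ for every local monomial $\alpha$. When $\deg\alpha\ge2$, fix a factorization $\alpha=\alpha'\alpha''$ into local monomials. Let $F(\mathcal T)$ be defined by

$$y_\alpha^2-1\le0\quad(\deg\alpha=1),\qquad \pm(y_\alpha-y_{\alpha'}y_{\alpha''})\le0\quad(\deg\alpha\ge2). \tag{4}$$

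Then $F(\mathcal T)$ is the image of $D^\ell$ under the map $\phi(x)=(\alpha(x))_\alpha$. There are at most $209p$ variables. Minimizing a linear function over $F(\mathcal T)$ means minimizing a sum of local quartic costs over a box.

**THEOREM 2.1.** *There are absolute constants $\kappa,\varepsilon_0>0$ and $n_0$ with the following property. For every $n\ge n_0$ there is a QP (1) with $F\subseteq[-1,1]^n$ and $m\le2n$ such that*

$$(1/\varepsilon)^{\kappa n}\le s(F,\varepsilon)\le3(7/\varepsilon)^n\quad\text{for all }0<\varepsilon\le\varepsilon_0 .$$

*Each of its constraints involves at most three variables and has nonzero coefficients $\pm1$.*

One region serves all accuracies, and $n$ is the dimension of the space that contains $\operatorname{co}F$.

The next theorem describes the effect of sparsity. Let $G$ be a connected graph with at least one edge and maximum degree at most three. Take the edges as indices, and let $T_i$ be the set of edges at node $i$. The region (4) does not depend on the signs $\sigma_i$, and we call it $F_G$.

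**THEOREM 2.2.** *If such a graph $G$ has treewidth $\omega$, then*

$$\frac{\omega+1}{96}-1\le\underline e(F_G)\le\overline e(F_G)\le3(\omega+1).$$

The upper bound is a form of the linear programming construction of Bienstock and Muñoz [4]. Faenza, Muñoz and Pokutta [7] showed that some 0-1 sets require SDP size exponential in the treewidth. Theorem 2.2 shows that the treewidth must appear in the exponent of $1/\varepsilon$, on every graph of this class.

The third theorem shows that the phenomenon is not tied to the equations (4). For a nonempty compact set $S\subset R^k$ put

$$F(S,N)=\{(x,xx^T):x\in S^N\}.$$

Linear minimization over $F(S,N)$ is quadratic minimization over $S^N$. It has the form (1) whenever $S$ is given by quadratic inequalities.

**THEOREM 2.3.** *Let $S\subset R^k$ be nonempty, compact and semialgebraic.*

*(i) If $S$ is a polytope with $q$ facets, then $s(F(S,N),\varepsilon)=O\big((\log(1/\varepsilon))^{qN}\big)$ as $\varepsilon\to0$, for fixed $S$ and $N$. Both accuracy exponents are therefore zero.*

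*(ii) If $\operatorname{co}S$ is not a polytope, then*

$$\kappa_1N\le\underline e(F(S,N))\le\overline e(F(S,N))\le kN\quad\text{for }N\ge N_0,$$

*where $\kappa_1>0$ and $N_0$ are absolute constants.*

For convex $S$ the two cases are exhaustive. Case (ii) includes discs, circles, spheres and rotation groups. The proofs are in Section 4.

## 3. Some Implications of Theorem 2.1

Let $F$ be the region of Theorem 2.1. Suppose first that we follow the advice of [8] and improve its description. We may add valid quadratic inequalities, strictly convex or not, and we may add variables. If the new QP has $n'$ variables and $m'$ constraints, the relative error of its SDP relaxation is at least

$$\min\{\varepsilon_0,\ (n'+m'+1)^{-1/(\kappa n)}\}.$$

For $\varepsilon\le\varepsilon_0$, the linear program of Lemma 1.1(iv) has size bounded by a fixed power of the size of any $\varepsilon$-relaxation of $F$.

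Suppose next that we allow $b$ of the auxiliary variables in (2) to be binary. If the resulting set contains $F$ and satisfies (3), its convex hull has size $2^b(s+1)$ by Lemma 1.1(ii). Hence

$$b+\log_2(s+1)\ge\kappa n\log_2(1/\varepsilon)\qquad(\varepsilon\le\varepsilon_0).$$

A mixed-binary SDP relaxation of size polynomial in $n$ and $1/\varepsilon$ thus needs $\Omega(n\log(1/\varepsilon))$ binary variables for large $n$.

Now consider the minimization of quartic polynomials over $[-1,1]^n$. The region constructed for Theorem 2.1 is a coordinate projection of the set of vectors of monomials of degree at most four on this box. By Lemma 1.1(i), every objective-independent SDP hierarchy for this problem needs size $(1/\varepsilon)^{\kappa n}$ when $n\ge n_0$ and $\varepsilon\le\varepsilon_0$. The Schmüdgen-type moment hierarchy attains size $O(\varepsilon^{-n/2})$ for fixed $n$ [18]. Its exponent is therefore optimal up to an absolute constant factor.

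Finally, the large exponent is not caused by the absence of a strictly feasible point in (4). The region

$$F'=\{(y,\tau):0\le\tau\le1,\ q_k(y)\le\tau\ (k=1,\dots,m)\}$$

has the strictly feasible point $(0,1/2)$. If $(y,\tau)\in F'$, then $y$ is within $O(\tau)$ of $F$: clip the degree-one coordinates to $[-1,1]$ and recompute the products. Consequently the section $\tau=0$ of an $\varepsilon$-relaxation of $F'$ is an $O(\varepsilon)$-relaxation of $F$, and $\underline e(F')\ge\kappa n$.

## 4. Proof of Theorems 2.1, 2.2 and 2.3

We encode the sign $z_j$ by placing $x_j$ on one of two parallel lines $v=a_ju+b_j\pm\delta$. The objective function selects the lines, so the relaxation must be prepared for all of them. For a typical choice of lines, a small relaxation can hardly tell the two apart. Its certificates then behave like sums of squares of low degree in $z$, which Condition 1.2 rules out.

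Translating and shrinking a polynomial that is not a sum of squares is an idea of Scheiderer [22]. Reducing a semidefinite factorization to low degree is the strategy of [19]; see [16, 20, 26] for recent developments. No priority is claimed for the matrix step in Lemma 4.3. The difficulty of separating points from nearby hyperplanes is also used in communication complexity [13].

We begin with five lemmas. The first combines the factorization theorem of [10] with a rescaling of the kind introduced in [6].

**LEMMA 4.1.** *Let $R\supseteq F$ have size $s$. Consider a nonempty family of affine functions $g$ that are nonnegative on $R$ and satisfy $0<g\le M$ on $F$. There are $r\le s+1$, a Borel map $A:F\to\mathcal S^r_+$ and matrices $B_g\in\mathcal S^r_+$ such that, for all $y\in F$,*

$$g(y)=A(y)\bullet B_g,\qquad\|A(y)\|\le r,\qquad\|B_g\|\le M.$$

*Proof.* In (2), restrict $w$ to the affine hull of the feasible set, and take an interior point $w_0$. If $L(w_0)e=0$, then the affine function $e^TL(w)e$ has an interior minimum of zero and so vanishes identically. Thus $L(w)e=0$ for all feasible $w$, and hence for all $w$. After deleting this common kernel, $L(w_0)$ is positive definite.

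SDP duality now gives $g(\pi(w))=L(w)\bullet B'_g+\beta_g$ with $B_g'\succeq0$ and $\beta_g\ge0$. Let $w(y)$ be the feasible preimage of $y$ of least norm. This is a semialgebraic function of $y$, so it is Borel. Put $A(y)=L(w(y))\oplus1$ and $B_g=B'_g\oplus\beta_g$.

Compress all matrices to the span of the ranges of the $B_g$. A finite sum of the $B_g$ is then positive definite, so the $A(y)$ are bounded. Compress again to the span of the ranges of the $A(y)$, and let $r$ be its dimension. Neither step changes the inner products.

The closed convex hull of the $A(y)$ is now compact and contains a positive definite matrix. Let $A_0$ maximize the determinant on it. Replace $A$ by $A_0^{-1/2}AA_0^{-1/2}$ and $B_g$ by $A_0^{1/2}B_gA_0^{1/2}$, so that $A_0=I$. Optimality of $I$ gives $\operatorname{Tr}(A(y)-I)\le0$. Also $\operatorname{Tr}B_g=I\bullet B_g\le M$. The norm of a positive semidefinite matrix is at most its trace. □

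Fix $0<\delta\le1/2$ and put $D'=[-1/4,1/4]^2$. Let $h$ be a bounded Borel function on $D^\ell$, with scalar or matrix values. For $\theta=((a_j,b_j))_j\in(D')^\ell$ and $z\in\{-1,1\}^\ell$, define

$$(\mathcal M_\theta h)(z)=2^{-\ell}\int_{[-1,1]^\ell}h\big((u_j,\ a_ju_j+b_j+\delta z_j)_{j=1}^\ell\big)\,du .$$

All the arguments lie in $D$. We write $\|h\|_2$ for the root mean square of $\|h\|$ under the uniform probability measure on its domain. The next lemma is a form of the classical smoothing property of the Radon transform.

**LEMMA 4.2.** *Let $\ell=1$ and $h_\pm(\theta)=(\mathcal M_\theta h)(\pm1)$ for $\theta\in D'$. Then*

$$\|h_\pm\|_2\le2\|h\|_2,\qquad\|h_+-h_-\|_2\le12\sqrt\delta\,\|h\|_2 .$$

*Proof.* By summing over entries we may assume that $h$ is scalar. For fixed $u$ and $a$, the variable $au+b\pm\delta$ is uniform on a quarter of $[-1,1]$. Jensen's inequality gives the first bound.

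For the second, extend $h$ by zero, so that $g=h_+-h_-$ is defined for all $(a,b)\in R^2$. Denote the Fourier transform in the second argument by a hat. Then

$$\hat g(a,\xi)=i\sin(\delta\xi)\int_{-1}^1e^{i\xi au}\,\hat h(u,\xi)\,du .$$

For $\xi\ne0$, Plancherel's theorem in $u$ yields

$$\int_R|\hat g(a,\xi)|^2da=\frac{2\pi\sin^2(\delta\xi)}{|\xi|}\int_{-1}^1|\hat h(u,\xi)|^2du\le2\pi\delta\int_{-1}^1|\hat h(u,\xi)|^2du .$$

Integrating in $\xi$, we get $\int_{R^2}g^2\le2\pi\delta\int_Dh^2$. The areas of $D'$ and $D$ are $1/4$ and $4$. Hence $\|h_+-h_-\|_2^2\le32\pi\delta\|h\|_2^2$. □

**LEMMA 4.3.** *Let $A:D^\ell\to\mathcal S^r_+$ be bounded and Borel, and let $t=\delta^{1/4}$. There are $\theta\in(D')^\ell$ and a positive semidefinite matrix $\Gamma$, with $r\times r$ blocks $\Gamma_{J,J'}$ indexed by subsets of $\{1,\dots,\ell\}$, such that $\|\Gamma\|\le5^\ell\|A\|_2$ and*

$$(\mathcal M_\theta A)(z)=\sum_{J,J'}t^{|J|+|J'|}z^Jz^{J'}\,\Gamma_{J,J'}\quad\text{for all }z\in\{-1,1\}^\ell. \tag{5}$$

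*Proof.* First let $\ell=1$. For each $\theta$ put

$$V_0=\tfrac12\big(A_+^{1/2}+A_-^{1/2}\big),\qquad V_1=\tfrac12\big(A_+^{1/2}-A_-^{1/2}\big).$$

Then $A_\pm=(V_0\pm V_1)^2$, and so

$$\tfrac12(A_++A_-)=V_0^2+V_1^2,\qquad A_+-A_-=2(V_0V_1+V_1V_0).$$

The first identity gives $\|V_0^2\|\le\frac12\|A_++A_-\|$.

To bound $V_1$ we use the argument of Powers and Størmer [21]. Let $e$ be a unit eigenvector of $V_1$ with eigenvalue $\nu$. Since $V_0\pm V_1\succeq0$, we have $e^TV_0e\ge|\nu|$. Hence $|e^T(A_+-A_-)e|\ge4\nu^2$. Squaring and summing over an orthonormal eigenbasis gives $\|V_1^2\|\le\frac14\|A_+-A_-\|$.

Let $V$ be the $r\times2r$ matrix $(V_0,\ t^{-1}V_1)$, and put $\Gamma(\theta)=V^TV$. This is a bounded Borel function of $\theta$, and it satisfies (5) for every $\theta$. Moreover,

$$\|\Gamma(\theta)\|=\|VV^T\|=\|V_0^2+t^{-2}V_1^2\|\le\tfrac12\|A_++A_-\|+\frac{\|A_+-A_-\|}{4\sqrt\delta}.$$

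Lemma 4.2 gives $\|\Gamma\|_2\le5\|A\|_2$.

For general $\ell$, start from $\Gamma^0=A$. Obtain $\Gamma^j(\theta_1,\dots,\theta_j,x_{j+1},\dots,x_\ell)$ by applying this construction to $\Gamma^{j-1}$ as a function of $x_j$, with the other arguments fixed. Each step preserves positive semidefiniteness and doubles the order of the matrices. The estimate above does not depend on that order, so Fubini's theorem gives $\|\Gamma^j\|_2\le5\|\Gamma^{j-1}\|_2$.

At step $j$, the average of $\Gamma^{j-1}$ along the $j$th line is a linear combination of the four blocks of $\Gamma^j$. The coefficients are $1$, $tz_j$, $tz_j$ and $t^2$. This identity holds for every value of the remaining arguments, so it survives the later averages. Thus $\Gamma^\ell(\theta)$ satisfies (5) for every $\theta$. Choose $\theta$ with $\|\Gamma^\ell(\theta)\|\le\|\Gamma^\ell\|_2$. □

**LEMMA 4.4.** *Let $\Lambda$ be as in Condition 1.2(ii), let $F$ be compact, let $\phi:D^\ell\to F$ be Borel, and let $0<\varepsilon\le1$. Suppose that for every $\theta\in(D')^\ell$ there is an affine function $g_\theta$ with*

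$$0\le g_\theta\le\frac1{2\varepsilon}\ \text{ on }F,\qquad\Lambda\big(\mathcal M_\theta(g_\theta\circ\phi)\big)\le-1. \tag{6}$$

*Then*

$$s(F,\varepsilon)+1\ge\frac{\varepsilon}{2\cdot10^\ell}\,\delta^{-(d+1)/4}.$$

*Proof.* Take an $\varepsilon$-relaxation of least size. By (3), the functions $g_\theta+1/2$ are nonnegative on it. On $F$ they lie between $1/2$ and $1/\varepsilon$. Lemma 4.1 provides $A$ and $B_\theta$, of order $r\le s(F,\varepsilon)+1$.

Apply Lemma 4.3 to $A\circ\phi$. For the resulting $\theta$ and $\Gamma$, put $C_{J,J'}=\Gamma_{J,J'}\bullet B_\theta$. The $2^\ell\times2^\ell$ matrix $C$ is positive semidefinite, because $\Gamma$ and $B_\theta$ are. By the Cauchy–Schwarz inequality,

$$\sum_{J,J'}|C_{J,J'}|\le2^\ell\|C\|\le2^\ell\|\Gamma\|\,\|B_\theta\|\le10^\ell r/\varepsilon .$$

Take the inner product of (5) with $B_\theta$ and apply $\Lambda$. By (6),

$$-\frac12\ge\sum_{J,J'}t^{|J|+|J'|}C_{J,J'}\,\Lambda(z^Jz^{J'}).$$

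The terms with $|J|,|J'|\le d$ add up to an inner product of two positive semidefinite matrices, which is nonnegative. Every other term is at least $-t^{d+1}|C_{J,J'}|$. Therefore $1/2\le t^{d+1}10^\ell r/\varepsilon$. □

**LEMMA 4.5.** *If $\mathcal T$ satisfies Condition 1.2 and $0<\varepsilon\le\gamma/3200$, then*

$$s(F(\mathcal T),\varepsilon)+1\ge\frac{\varepsilon}{2\cdot10^\ell}\Big(\frac{\gamma}{200\,\varepsilon}\Big)^{(d+1)/16}. \tag{7}$$

*Proof.* For each $i$ choose $j(i)\in T_i$, and form the polynomials

$$z^{T_i\setminus\{j(i)\}}-\sigma_iz_{j(i)}\qquad\text{and}\qquad z_j^2-1\quad(j\in T_i).$$

They have degree at most two. Let $\mathcal H$ be the list of all of them, with repetitions, and put

$$f(z)=\frac4{\gamma p}\sum_{h\in\mathcal H}h(z)^2 .$$

We claim that

$$\Lambda(f)=0\qquad\text{and}\qquad f(z)\ge1\ \text{ for all }z\in R^\ell. \tag{8}$$

On sign vectors, the squares belonging to equation $i$ sum to $2-2\sigma_iz^{T_i}$. This proves the first assertion.

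For the second, take an equation $i$ violated by the sign vector of $z$, with $\operatorname{sgn}0=1$. If $z_j^2\le1/2$ for some $j\in T_i$, then $(z_j^2-1)^2\ge1/4$. Otherwise $z^{T_i\setminus\{j(i)\}}$ and $\sigma_iz_{j(i)}$ have opposite signs, and the square of their difference exceeds $1/2$. There are at least $\gamma p$ violated equations, so (8) follows.

Now put $\delta=(200\varepsilon/\gamma)^{1/4}\le1/2$ and

$$\zeta_\theta(x)=\big((v_j-a_ju_j-b_j)/\delta\big)_{j=1}^\ell . \tag{9}$$

Every nonconstant monomial of $f\circ\zeta_\theta$ is local. Hence $f\circ\zeta_\theta-1=g_\theta\circ\phi$ for an affine function $g_\theta$, where $\phi$ is the monomial map of Section 2. By (8), $g_\theta\ge0$ on $F(\mathcal T)$.

On $D^\ell$, each coordinate of $\zeta_\theta$ has absolute value at most $Z=3/(2\delta)$, and $Z\ge3$. The squares belonging to one equation therefore sum to at most

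$$(Z^2+Z)^2+3Z^4\le\tfrac{43}9Z^4\le25\,\delta^{-4}.$$

Thus $g_\theta\le100/(\gamma\delta^4)=1/(2\varepsilon)$ on $F(\mathcal T)$.

Finally, $\zeta_\theta(x)=z$ at every point used in the average $\mathcal M_\theta$ at $z$. So $\mathcal M_\theta(g_\theta\circ\phi)=f-1$, and (6) holds. Lemma 4.4 gives (7). □

*Proof of Theorem 2.1.* The upper bound is Lemma 1.1(iv). Let $p$ be the largest multiple of $\Delta$ with $209p\le n$, and take $\mathcal T$ from Lemma 1.3. Bring the number of variables in (4) up to $n$ by adding variables subject only to $y_j^2-1\le0$. The resulting region $F$ projects onto $F(\mathcal T)$.

Since $\ell\le3p$, Lemmas 1.1(i) and 4.5 give

$$s(F,\varepsilon)+1\ge\frac\varepsilon2\Big(10^{-3}(800\varepsilon)^{-\beta/16}\Big)^p\qquad(\varepsilon\le1/12800).$$

Choose $\varepsilon_0\le1/12800$, depending only on $\beta$, so that the quantity in large parentheses is at least $\varepsilon^{-\beta/32}$ for $\varepsilon\le\varepsilon_0$. For large $n$ we obtain $s(F,\varepsilon)\ge\varepsilon^{-\beta p/64}$ for all these $\varepsilon$. Also $p\ge n/418$. □

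*Proof of Theorem 2.2.* For the lower bound we may assume $\omega\ge6$. Let $G$ have $p$ nodes, and choose signs with $\prod_i\sigma_i=-1$. Each edge occurs in two equations, so the equations cannot all hold. This gives Condition 1.2(i) with $\gamma=1/p$.

We verify (ii) for $d=\lfloor\omega/6\rfloor$. The functional is Grigoriev's [11], with a bramble replacing expansion, in the manner of [1]. By the theorem of Seymour and Thomas [24], there is a family $\mathcal B$ of nonempty connected node sets with two properties. Any two members intersect or are joined by an edge. Every set of at most $\omega$ nodes is disjoint from some member.

Call an edge set $J$ a cut if it consists of the edges between a node set and its complement. We include the empty cut. Since $G$ is connected, $J$ determines its two sides.

Let $J$ be a cut with $2|J|\le\omega$. Some member of $\mathcal B$ avoids all ends of the edges of $J$. Each such member is connected and so lies on one side. Any two lie on the same side, since they intersect or are joined by an edge outside $J$. Let $X(J)$ be the other side, and put

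$$\Lambda(z^J)=\prod_{i\in X(J)}\sigma_i .$$

Set $\Lambda(z^J)=0$ for all remaining $J$. We have $X(\emptyset)=\emptyset$ and $X(T_i)=\{i\}$, so only positivity remains to be checked.

Call two edge sets of cardinality at most $d$ equivalent if their symmetric difference is a cut. This is an equivalence relation, and the matrix $(\Lambda(z^Jz^{J'}))_{|J|,|J'|\le d}$ is block diagonal along its classes. Let $J,J',J_0$ belong to one class. Since $6d\le\omega$, one member of $\mathcal B$ avoids all ends of the edges in $J\cup J'\cup J_0$. It is disjoint from $X(J\triangle J_0)$ and from $X(J'\triangle J_0)$. The symmetric difference of these two sets is a side of the cut $J\triangle J'$, and must therefore equal $X(J\triangle J')$. Hence

$$\Lambda(z^Jz^{J'})=\Lambda(z^Jz^{J_0})\,\Lambda(z^{J'}z^{J_0}).$$

Every block is thus positive semidefinite of rank one. Now (7) gives $\underline e(F_G)\ge(d+1)/16-1\ge(\omega+1)/96-1$.

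For the upper bound, restrict each coordinate of $x$ to $Q+1$ equally spaced values from $-1$ to $1$. Let $P$ be the convex hull of the images of the grid points under $\phi$. Unbiased random rounding to neighboring grid values changes the expectation of each monomial by $O(Q^{-2})$. So $P$ is within $O(Q^{-2})$ of $\operatorname{co}F_G$.

Take a tree decomposition of $G$ of width $\omega$, and replace every bag by the set of edges that meet it. Each new bag has at most $3(\omega+1)$ edges, each $T_i$ lies in a bag, and the bags containing a given edge form a subtree.

Consider probability distributions on the grid values of the bags, with matching marginals for adjacent bags. They can be glued along the tree into a joint distribution. Hence $P$ is a linear image of the set of these families, and has size $O(Q^{6(\omega+1)})$. Lemma 1.1(iii), with $Q$ of order $\varepsilon^{-1/2}$, gives $\overline e(F_G)\le3(\omega+1)$. □

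*Proof of Theorem 2.3.* Implied constants in this proof may depend on $S$ and $N$.

(i) We may assume that $S$ is not a point. Work in the affine hull of $S^N$, and write $S^N=\{x:l_i(x)\ge0\ (i=1,\dots,Q)\}$, where the $l_i$ are affine and $Q=qN$. Shrink $S^N$ by the factor $1-\eta$ about an interior point. On the shrunken polytope, each $l_i$ lies between a positive multiple of $\eta$ and a constant.

Divide each of these ranges into $O(\log(1/\eta))$ intervals whose endpoints have ratio at most $1+Q^{-1/2}$. This divides the shrunken polytope into $O((\log(1/\eta))^Q)$ cells. A cell containing $x^0$ lies in the Dikin ellipsoid

$$\mathcal E=\Big\{x:\sum_{i=1}^Q\big(l_i(x)/l_i(x^0)-1\big)^2\le1\Big\}\subseteq S^N .$$

For a single ellipsoid, the basic SDP relaxation equals $\operatorname{co}\{(x,xx^T):x\in\mathcal E\}$; see [25]. That set therefore has size $kN+2$. The convex hull of these sets, one for each cell, is an inner approximation of $\operatorname{co}F(S,N)$ within $O(\eta)$. Apply Lemma 1.1(ii) and (iii).

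(ii) The set $S^N$ has an $\eta$-net of $O(\eta^{-kN})$ points. The upper bound follows from Lemma 1.1(iii).

For the lower bound we first reduce to the plane. Klee [14] proved that a compact convex set is a polytope if all its two-dimensional linear projections are polytopes. By Lemma 1.1(i), we may therefore assume that $S\subset R^2$ and that $\operatorname{co}S$ is not a polygon.

The boundary of $\operatorname{co}S$ consists of finitely many points and analytic arcs, and one arc has a point of nonzero curvature. Choose affine coordinates $(\xi,\eta)$ centered there, in which the arc is

$$\eta=\psi(\xi)=\xi^2+O(|\xi|^3)$$

and $\eta>0$ on $\operatorname{co}S$ except at the origin. The points of the arc near the origin are extreme, so they belong to $S$.

Near the origin, points of $S$ satisfy $\eta\ge\psi(\xi)\ge\xi^2/2$. Elsewhere on $S$, $\eta$ is bounded away from zero. It follows that $\eta-\xi^2\ge-C_0\eta^{3/2}$ on $S$ for some constant $C_0>0$. Put $\rho=\delta^{16}$, $U=\xi/\rho$ and $W=\eta/\rho^2$. Since $W^{3/2}\le1+W^2$, we obtain the valid quadratic inequality

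$$E\equiv W-U^2+C_0\rho(1+W^2)\ge0\quad\text{on }S. \tag{10}$$

Next we use copies of $S$ to represent squares. Take $\mathcal T$ from Lemma 1.3, with $p$ the largest multiple of $\Delta$ such that $21p\le N$. Let $f$, $\mathcal H$ and $\zeta_\theta$ be as in (8) and (9), with $\delta$ now a free small parameter.

Let $\mathcal N$ consist of the following linear forms in $x\in R^{2\ell}$: the scalar coordinates, and the sums of two distinct coordinates belonging to a common $T_i$. There are at most $21p$ forms. Assign one copy of $S$ to each $\mu\in\mathcal N$, with scaled coordinates $U_\mu,W_\mu$ and slack $E_\mu$ in (10). Discard the unused copies by Lemma 1.1(i). Let $X\in R^{2\ell}$ be the vector of the $U_\mu$ that belong to coordinate forms.

For $h\in\mathcal H$, polarization gives

$$h(\zeta_\theta(x))=h_0(x)+\sum_\mu h_\mu\,\mu(x)^2,$$

where $h_0$ is affine and all coefficients are $O(\delta^{-2})$, uniformly in $\theta$. Define the affine function $\tilde h=h_0(X)+\sum_\mu h_\mu W_\mu$ and the quadratic function

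$$\tilde f_\theta=\frac4{\gamma p}\sum_{h\in\mathcal H}\tilde h^2+\sum_{\mu\in\mathcal N}\Big(\rho^{-1/2}E_\mu+\rho^{-1/2}(U_\mu-\mu(X))^2+\rho^{1/4}W_\mu^2\Big).$$

Every summand is nonnegative on the product of the copies of $S$.

We claim that $\tilde f_\theta\ge1/2$ on this product when $\delta$ is small. Consider a point where $\tilde f_\theta\le1$. There

$$0\le E_\mu\le\rho^{1/2},\qquad|U_\mu-\mu(X)|\le\rho^{1/4},\qquad0\le W_\mu\le\rho^{-1/8}.$$

By (10), $W_\mu-U_\mu^2=O(\rho^{1/2})$, and so $U_\mu=O(\rho^{-1/16})$. Hence

$$W_\mu-\mu(X)^2=O(\rho^{3/16})=O(\delta^3),\qquad\tilde h=h(\zeta_\theta(X))+O(\delta).$$

The triangle inequality and (8) give $\tilde f_\theta^{1/2}\ge f(\zeta_\theta(X))^{1/2}-O(\delta)\ge1-O(\delta)$. This proves the claim.

On the whole product, $U_\mu=O(\rho^{-1})$ and $W_\mu=O(\rho^{-2})$. Therefore $\tilde f_\theta=O(\delta^{-4}\rho^{-4})=O(\delta^{-68})$.

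For $x\in D^\ell$, place copy $\mu$ at the point $(\rho\mu(x),\psi(\rho\mu(x)))\in S$, and let $\phi(x)$ be the corresponding point of $F(S,|\mathcal N|)$. At this point $X=x$, $U_\mu=\mu(x)$, $W_\mu=\mu(x)^2+O(\rho)$ and $E_\mu=O(\rho)$. Regarding $\tilde f_\theta$ as an affine function on $F(S,|\mathcal N|)$, we get

$$\mathcal M_\theta(\tilde f_\theta\circ\phi)(z)=f(z)+o(1)\qquad(\delta\to0),$$

uniformly in $\theta$ and $z$.

Thus $g_\theta=4\tilde f_\theta-2$ is nonnegative, is $O(\delta^{-68})$, and satisfies $\Lambda(\mathcal M_\theta(g_\theta\circ\phi))=-2+o(1)$. For all small $\delta$, condition (6) holds with $\varepsilon=C_1\delta^{68}$, where $C_1>0$ is a constant. Lemma 4.4 gives

$$\underline e(F(S,N))\ge\frac{d+1}{272}-1\ge\frac{\beta p}{272}-1 .$$

Since $p\ge N/42$ for large $N$, the proof is complete. □

## 5. Concluding Remarks

Having no exact SDP description and being expensive to approximate are different properties. If $S$ is a simplex with five vertices, then $\operatorname{co}F(S,1)$ is a base of the $5\times5$ completely positive cone. It has no exact description by [5], yet its accuracy exponents are zero by Theorem 2.3(i).

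All our lower bounds concern a relaxation chosen before the objective function. They do not bound the running time of methods that adapt to $c$. The system in Theorem 2.1 comes from a random choice. Cubic expanders on $p$ nodes have treewidth $\Omega(p)$ [12], so (7) also gives explicit regions with $s(F_G,\varepsilon)\ge(1/\varepsilon)^{\Omega(p)}$, in the smaller range $\varepsilon\le p^{-2}$ and for large $p$.

Two questions remain open. One is the best constant $\kappa$, which we have not tried to optimize. The other is whether the accuracy exponent of (1) can be bounded in terms of $m$ alone when $n$ is much larger than $m$.
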